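# A short proof of asymptotic optimality in model averaging estimation for covariance matrices with a network structure

Claude

*Autonomous unpublished manuscript*

**Summary:** Zhu, Zhang, Ma and Zou (2021) showed that, under moment, leverage and risk conditions, their Mallows-type covariance estimator has asymptotically the same Frobenius loss as the best positive-definite average of the candidate estimators. We give a short, self-contained proof that needs no further assumption. The customary uniform comparison of loss with risk, which involves all pairs of candidate models, is replaced by one tangent plane. For independent errors, this also removes a factor equal to the number of models from the risk condition. For dependent errors, the condition on the sum of the risks can be dropped if the remaining conditions are kept. These include a bounded error covariance and a joint model dimension that is negligible relative to the minimal risk.

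**Keywords:** *Asymptotic optimality, convexity, covariance regression network model, Mallows criterion, model averaging.*

**JEL codes:** *C13, C52.*

## 1. INTRODUCTION

Large covariance matrices often have to be estimated from very few observations, and a known network among the variables can supply the structure that makes this possible. For example, Lan et al. (2018) modelled the covariance matrix as a polynomial in the adjacency matrix and selected its order by an information criterion. Zhu et al. (2021) averaged over $M$ such polynomial models, with weights chosen by a Mallows-type criterion. Their main result, Theorem 3.1, concerns independent errors. Under the conditions recalled in Section 3, it states that the loss of their model average covariance (MAC) estimator, divided by the smallest attainable loss, tends to one in probability.

Results of this kind go back to Li (1987) for model selection and Hansen (2007) for averaging with discrete weights. Wan et al. (2010) treated continuous weights and non-nested models, and Liu and Okui (2013) allowed for heteroscedasticity. The standard argument has two parts. It shows that the criterion is uniformly close to the loss, up to a constant, and that the loss is uniformly close to the risk. Because the loss is quadratic in the weights, the second part applies the moment inequalities of Whittle (1960) to all $M^2$ pairs of models.

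Several later studies sharpened the theory for homoscedastic regression. Zhang (2021) proved loss optimality when $M^2$ is negligible relative to the minimal risk. Bellec (2018) and Peng (2026) obtained oracle inequalities for Gaussian and sub-Gaussian errors, respectively, the latter by chaining, peeling and Maurey sampling. The work closest to ours is Peng (2025). Under fourth moments, it removed a factor $M$ from the condition of Wan et al. (2010) for optimality in *risk*, and suggested that optimality in *loss* is the more demanding property.

In this paper, we prove the theorem of Zhu et al. (2021) without the second part of the standard argument. Only a lower bound on the smallest loss is needed. The loss is convex, so its tangent plane at the risk-minimizing weights gives such a bound, and a plane need only be checked at the $M$ vertices of the simplex. The proof treats the feasible criterion directly and quotes nothing beyond the inequalities of Hölder, Minkowski, Jensen and Markov. With the other conditions unchanged, it shows that the factor $M$ is unnecessary for loss optimality too.

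Section 2 recalls the estimator. Section 3 states the results and compares the proof with earlier ones. Section 4 covers samples of size $n\ge2$, and Section 5 concludes. The Appendix contains the complete proofs.

## 2. MODEL SET-UP AND WEIGHT CHOICE

### 2.1. Covariance regression network model

Let $\mathbf A=\mathbf U\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)\mathbf U^T$, with $\mathbf U$ orthogonal, be the normalized adjacency matrix of a network on $p$ nodes. It is known and treated as fixed. We observe a centred vector $\mathbf Y\in\mathbf R^p$ with covariance matrix $\boldsymbol\Sigma=\sum_{k=0}^d\beta_k\mathbf A^k$. Let $\mathbf V$ be the vector of squared coordinates of $\mathbf U^T\mathbf Y$. Then

$$
\mathbf V=\boldsymbol\mu+\boldsymbol\epsilon,\qquad E(\boldsymbol\epsilon)=\mathbf 0,\qquad \mathrm{var}(\boldsymbol\epsilon)=\boldsymbol\Omega, \tag{2.1}
$$

where $\mu_j=\sum_k\beta_k\lambda_j^k$ and $\boldsymbol\Sigma=\mathbf U\,\mathrm{diag}(\boldsymbol\mu)\mathbf U^T$.

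### 2.2. Candidate models and model averaging

Candidate $m\in\{1,\dots,M\}$ retains $k_m\ge1$ powers of $\mathbf A$. The corresponding vectors $(\lambda_1^k,\dots,\lambda_p^k)^T$ are linearly independent, and $\mathbf P_m$ denotes the orthogonal projection onto their span. For $\mathbf w$ in the simplex $\widetilde{\mathcal H}_p=\{\mathbf w\in[0,1]^M:\sum_m w_m=1\}$, put

$$
\mathbf P(\mathbf w)=\sum_{m=1}^M w_m\mathbf P_m,\qquad 
\widehat{\boldsymbol\Sigma}(\mathbf w)=\mathbf U\,\mathrm{diag}\{\mathbf P(\mathbf w)\mathbf V\}\mathbf U^T .
$$

The loss and the risk are

$$
L_p(\mathbf w)=\|\widehat{\boldsymbol\Sigma}(\mathbf w)-\boldsymbol\Sigma\|_F^2=\|\mathbf P(\mathbf w)\mathbf V-\boldsymbol\mu\|^2,\qquad R_p(\mathbf w)=E\{L_p(\mathbf w)\},
$$

where $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and Euclidean norms.

### 2.3. Weight choice criterion

Let $M^*$ index a candidate of largest dimension. Write $\widehat{\boldsymbol\epsilon}=\mathbf V-\mathbf P_{M^*}\mathbf V$ and $\widehat{\boldsymbol\Omega}=\mathrm{diag}(\widehat\epsilon_1^{\,2},\dots,\widehat\epsilon_p^{\,2})$. The MAC weights minimize

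$$
\widehat C_p(\mathbf w)=\|\mathbf V-\mathbf P(\mathbf w)\mathbf V\|^2+2\,\mathrm{trace}\{\mathbf P(\mathbf w)\widehat{\boldsymbol\Omega}\} \tag{2.2}
$$

over the random set $\mathcal H_p=\{\mathbf w\in\widetilde{\mathcal H}_p:\widehat{\boldsymbol\Sigma}(\mathbf w)\text{ is positive-definite}\}$. This set need not be closed, so the minimum may not be attained. We therefore let $\widehat{\mathbf w}$ be any measurable choice in $\mathcal H_p$ with

$$
\widehat C_p(\widehat{\mathbf w})\le\inf_{\mathbf w\in\mathcal H_p}\widehat C_p(\mathbf w)+1. \tag{2.3}
$$

This includes exact minimizers.

## 3. ASYMPTOTIC OPTIMALITY

Write $R_m=E\|\mathbf P_m\mathbf V-\boldsymbol\mu\|^2$ for the risk of candidate $m$, and $\xi_p=\min_{\mathbf w\in\widetilde{\mathcal H}_p}R_p(\mathbf w)$ for the minimal risk. Let $\rho$ be the largest diagonal entry among $\mathbf P_1,\dots,\mathbf P_M$. Limits are taken as $p\to\infty$, and $M$ may grow with $p$. We number the conditions as in Zhu et al. (2021), with a prime marking a weakened version. The first one makes $\mathcal H_p$ nonempty.

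CONDITION (C.1) *At least one of the matrices $\mathbf U\,\mathrm{diag}(\mathbf P_m\mathbf V)\mathbf U^T$ is positive-definite.*

### 3.1. Independent errors

We begin with independent $\epsilon_1,\dots,\epsilon_p$, which covers Gaussian $\mathbf Y$. The constants below do not depend on $p$.

CONDITION (C.2) *$\max_jE(\epsilon_j^{4G})\le\kappa$ for an integer $G\ge1$ and a constant $\kappa$.*

CONDITION (C.3′) *$\xi_p^{-2G}\sum_{m=1}^MR_m^G\to0$ for this $G$.*

CONDITION (C.4) *$\rho\le ck_{M^*}/p$ for a constant $c$.*

CONDITION (C.5) *$\|\boldsymbol\mu\|^2=O(p)$.*

CONDITION (C.6) *$k_{M^*}^2\le\varphi p$ for a constant $\varphi$.*

REMARK 3.1 *The original Condition (C.3) is $M\xi_p^{-2G}\sum_mR_m^G\to0$, which implies (C.3′). The other conditions are unchanged. If the $R_m$ are uniformly of order $\xi_p$, then (C.3) means $M=o(\xi_p^{G/2})$, whereas (C.3′) means $M=o(\xi_p^{G})$.*

THEOREM 3.1 *If $\epsilon_1,\dots,\epsilon_p$ are independent and Conditions (C.1), (C.2), (C.3′) and (C.4)–(C.6) are satisfied, then*

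$$
\frac{L_p(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal H_p}L_p(\mathbf w)}\xrightarrow{p}1. \tag{3.1}
$$

By Remark 3.1, this contains Theorem 3.1 of Zhu et al. (2021) for every $G$. Appendix A.1 gives the proof.

REMARK 3.2 *Our point of comparison is the argument of Wan et al. (2010) and Liu and Okui (2013). Zhu et al. (2021) use conditions of the same type; their proofs are in an online appendix that we have not consulted. Three components of the standard argument are no longer needed.*

*(i) We never show that $\sup_{\mathbf w}|L_p(\mathbf w)/R_p(\mathbf w)-1|\to0$ in probability. The one-line inequality (A.4) takes its place, and no maximum over pairs of models occurs.*

*(ii) We do not pass through the criterion with known $\boldsymbol\Omega$. The squared residuals are compared with the squared errors, which cancel the diagonal of $\boldsymbol\epsilon^T\mathbf P_m\boldsymbol\epsilon$ exactly.*

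*(iii) We do not use Whittle's theorem on quadratic forms. Under (C.2) it gives a bound of order $k_m^{1/2}$, and the usual passage from there to $R_m^{1/2}$ needs variances bounded away from zero, which is not assumed here. For a projection, the order $R_m^{1/2}$ follows directly from $\|\mathbf P_m\boldsymbol\epsilon\|^2=\boldsymbol\epsilon^T\mathbf P_m\boldsymbol\epsilon$.*

REMARK 3.3 *The individual tools are known. Bounding the affine error of the criterion at the vertices is standard (Wan et al., 2010; see also Bellec, 2018, and Peng, 2025). The first-order condition for the risk-minimizing weights is elementary, and Cui and Yang (2026) use it to compare oracle risks. McAlinn and Takanashi (2019) use convexity to pass from pointwise to uniform convergence. Inequality (A.5) is a version of Whittle's inequality for linear forms. The random splitting in Step 2 is the usual decoupling argument (Rudelson and Vershynin, 2013; Chen, 2014), and closing a moment bound by a quadratic inequality is a device familiar from Rudelson (1999). What we add is the use of a single tangent plane to bound the smallest realized loss, and the shorter proof that results.*

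### 3.2. Dependent errors

We now allow arbitrary dependence among the errors. Let $r$ be the dimension of the sum of the ranges of $\mathbf P_1,\dots,\mathbf P_M$.

CONDITION (C.8) *$r/\xi_p\to0$.*

CONDITION (C.9′) *The largest eigenvalue of $\boldsymbol\Omega$ is at most a constant $c_1$.*

THEOREM 3.2 *Conclusion (3.1) is also valid under Conditions (C.1), (C.4), (C.5), (C.8) and (C.9′).*

Theorem 3.2 of Zhu et al. (2021) additionally assumes their Condition (C.7), that $\xi_p^{-2}\sum_mR_m\to0$, and a positive lower bound on the eigenvalues of $\boldsymbol\Omega$. The proof in Appendix A.2 needs neither. It projects the noise onto the joint span of the candidates, as is customary in linear aggregation (see, for example, Tsybakov, 2003).

## 4. EXTENSIONS TO $n\ge2$

Given $n$ independent copies of $\mathbf Y$, let $\bar{\mathbf V}=\boldsymbol\mu+\bar{\boldsymbol\epsilon}$ be the average of the corresponding copies of $\mathbf V$. The estimator and criterion in Section 5 of Zhu et al. (2021) are those of our Section 2 with $\bar{\mathbf V}$ in place of $\mathbf V$. Define $\mathcal H_p$, $L_p$, $R_m$ and $\xi_p$ by the same substitution, and let $n$ depend on $p$ in any way.

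COROLLARY 4.1 *With these definitions, (3.1) holds under the assumptions of Theorem 3.1, including independence of the coordinates of $\boldsymbol\epsilon$. It also holds under the assumptions of Theorem 3.2.*

This recovers Corollaries 5.1 and 5.2 of Zhu et al. (2021), where we read the diagonal case of the former as the independent case of the theorem that it extends. Appendix A.3 gives the proof.

## 5. CONCLUDING REMARKS

Loss optimality requires an upper bound on the excess loss and a lower bound on the smallest loss. Both can be obtained from affine functions of the weights, so each candidate model has to be examined only once. The proofs use only (2.1), the fact that the $\mathbf P_m$ are fixed orthogonal projections, and the stated conditions. They therefore also apply to least squares model averaging with criterion (2.2), over any nonempty and possibly data-dependent subset of the simplex.

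We do not claim that (C.3′) is necessary. It involves the risks of poor candidates, which the condition of Zhang (2021) does not, so Theorem 3.1 does not subsume that result.

## REFERENCES

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.

Chen, X. (2014). A note on moment inequality for quadratic forms. arXiv:1404.1406.

Cui, B. and Y. Yang (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–89.

Lan, W., Z. Fang, H. Wang and C. Tsai (2018). Covariance matrix estimation via network structure. *Journal of Business and Economic Statistics* 36, 359–69.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics* 15, 958–75.

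Liu, Q. and R. Okui (2013). Heteroscedasticity-robust $C_p$ model averaging. *Econometrics Journal* 16, 463–72.

McAlinn, K. and K. Takanashi (2019). Mean-shift least squares model averaging. arXiv:1912.01194.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis* 164, 60–72.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–13. Berlin: Springer.

Wan, A. T. K., X. Zhang and G. Zou (2010). Least squares model averaging by Mallows criterion. *Journal of Econometrics* 156, 277–83.

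Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and its Applications* 5, 302–5.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* 37, 388–407.

Zhu, R., X. Zhang, Y. Ma and G. Zou (2021). Model averaging estimation for high-dimensional covariance matrices with a network structure. *Econometrics Journal* 24, 177–97.

## APPENDIX: PROOFS

Let $\mathbf b_m=\mathbf P_m\boldsymbol\mu-\boldsymbol\mu$ and $\mathbf e_m=\mathbf b_m+\mathbf P_m\boldsymbol\epsilon$ be the bias and the estimation error of candidate $m$. Let $\mathbf b(\mathbf w)$ and $\mathbf e(\mathbf w)$ be their weighted averages. Then

$$
L_p(\mathbf w)=\|\mathbf e(\mathbf w)\|^2,\qquad R_p(\mathbf w)=\|\mathbf b(\mathbf w)\|^2+E\|\mathbf P(\mathbf w)\boldsymbol\epsilon\|^2. \tag{A.1}
$$

Since $\mathbf V-\mathbf P(\mathbf w)\mathbf V=\boldsymbol\epsilon-\mathbf e(\mathbf w)$,

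$$
\widehat C_p(\mathbf w)=\|\boldsymbol\epsilon\|^2+L_p(\mathbf w)-2\big[\boldsymbol\epsilon^T\mathbf e(\mathbf w)-\mathrm{trace}\{\mathbf P(\mathbf w)\widehat{\boldsymbol\Omega}\}\big]. \tag{A.2}
$$

Each $\mathbf P(\mathbf w)$ is symmetric with operator norm at most one, and $\|\widehat{\boldsymbol\epsilon}\|\le\|\mathbf V\|$.

### A.1. Proof of Theorem 3.1

As $R_m\ge\xi_p$, Condition (C.3′) forces $\xi_p\to\infty$, so we may assume that every $R_m\ge1$. Conditions (C.4) and (C.6) give $p\rho^2\le c^2\varphi$.

**Step 1: reduction to the vertices.** Let $\mathbf w^\dagger$ be a nonrandom minimizer of $R_p$ on $\widetilde{\mathcal H}_p$. Write $\mathbf e_0,\mathbf b_0,\mathbf P_0$ for $\mathbf e(\mathbf w^\dagger),\mathbf b(\mathbf w^\dagger),\mathbf P(\mathbf w^\dagger)$. For $1\le m\le M$, define

$$
S_m=\boldsymbol\epsilon^T\mathbf e_m-\mathrm{trace}(\mathbf P_m\widehat{\boldsymbol\Omega}),\qquad T_m=\mathbf e_0^T\mathbf e_m-E(\mathbf e_0^T\mathbf e_m),
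$$

and let $S=\max_m|S_m|$ and $T=\max_m|T_m|$. The bracket in (A.2) equals $\sum_mw_mS_m$, so (2.3) gives

$$
0\le L_p(\widehat{\mathbf w})-\inf_{\mathbf w\in\mathcal H_p}L_p(\mathbf w)\le4S+1. \tag{A.3}
$$

The derivative of $R_p$ at $\mathbf w^\dagger$ towards the $m$th vertex is $2E\{\mathbf e_0^T(\mathbf e_m-\mathbf e_0)\}$, and it is nonnegative by minimality. Hence $E(\mathbf e_0^T\mathbf e_m)\ge\xi_p$, and so $\mathbf e_0^T\mathbf e_m\ge\xi_p-T$ for all $m$. Also, $\|\mathbf e_0\|^2=\xi_p+\sum_mw_m^\dagger T_m\le\xi_p+T$. For every $\mathbf w\in\widetilde{\mathcal H}_p$, expanding $\|\mathbf e(\mathbf w)-\mathbf e_0\|^2\ge0$ now yields the tangent-plane bound

$$
L_p(\mathbf w)\ge2\mathbf e_0^T\mathbf e(\mathbf w)-\|\mathbf e_0\|^2\ge\xi_p-3T. \tag{A.4}
$$

By (A.3) and (A.4), it suffices to show that $S$ and $T$ are $o_p(\xi_p)$.

**Step 2: moments for one model.** Put $q=2G$ and $|Z|_q=(E|Z|^q)^{1/q}$. The letter $K$ denotes constants depending only on $G,\kappa,c,\varphi$. For independent centred variables $Z_j$ and a fixed vector $\mathbf a$,

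$$
\Big|\sum_ja_jZ_j\Big|_q\le q\,\|\mathbf a\|\max_j|Z_j|_q. \tag{A.5}
$$

To see this, expand the $q$th power, and group the tuples $(j_1,\dots,j_q)$ by the partition of $\{1,\dots,q\}$ into blocks of equal indices. There are at most $q^q$ partitions. One with a singleton block contributes zero to the expectation. Any other contributes at most $\|\mathbf a\|^q\max_j|Z_j|_q^q$, by Hölder's inequality and the bound $\sum_j|a_j|^s\le\|\mathbf a\|^s$ for $s\ge2$.

Now fix $m$, let $\mathbf B$ be $\mathbf P_m$ or $\mathbf P_0\mathbf P_m$, and write $\boldsymbol\epsilon^T\mathbf B\boldsymbol\epsilon-E(\boldsymbol\epsilon^T\mathbf B\boldsymbol\epsilon)=D(\mathbf B)+Q(\mathbf B)$, where

$$
D(\mathbf B)=\sum_jB_{jj}(\epsilon_j^2-E\epsilon_j^2),\qquad Q(\mathbf B)=\sum_{i\ne j}B_{ij}\epsilon_i\epsilon_j .
$$

We claim that

$$
|D(\mathbf B)|_q\le K,\qquad |Q(\mathbf B)|_q\le KR_m^{1/2}. \tag{A.6}
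$$

The columns of each projection $\mathbf P_1,\dots,\mathbf P_M$ have length at most $\rho^{1/2}$, and hence so do those of their average $\mathbf P_0$. Thus $|B_{jj}|\le\rho$ and $\sum_jB_{jj}^2\le c^2\varphi$. The first bound follows from (A.5) and (C.2).

For the second, let $\mathbf J$ be a diagonal matrix of independent Bernoulli$(1/2)$ variables, independent of $\boldsymbol\epsilon$. Put $\boldsymbol\epsilon'=\mathbf J\boldsymbol\epsilon$ and $\boldsymbol\epsilon''=\boldsymbol\epsilon-\boldsymbol\epsilon'$. Averaging over $\mathbf J$ alone gives $Q(\mathbf B)=4E_{\mathbf J}(\boldsymbol\epsilon'^T\mathbf B\boldsymbol\epsilon'')$. For each fixed $\mathbf J$, the vectors $\boldsymbol\epsilon'$ and $\boldsymbol\epsilon''$ are independent and $\mathbf B\boldsymbol\epsilon''=E(\mathbf B\boldsymbol\epsilon\mid\boldsymbol\epsilon'')$. Applying (A.5) conditionally on $\boldsymbol\epsilon''$, and then Jensen's inequality, we obtain

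$$
E|\boldsymbol\epsilon'^T\mathbf B\boldsymbol\epsilon''|^q\le KE\|\mathbf B\boldsymbol\epsilon''\|^q\le KE\|\mathbf B\boldsymbol\epsilon\|^q\le KE\|\mathbf P_m\boldsymbol\epsilon\|^q .
$$

Hence $|Q(\mathbf B)|_q\le Kx$, where $x=(E\|\mathbf P_m\boldsymbol\epsilon\|^q)^{1/q}<\infty$. Since $\|\mathbf P_m\boldsymbol\epsilon\|^2=\boldsymbol\epsilon^T\mathbf P_m\boldsymbol\epsilon$ has mean at most $R_m$, the case $\mathbf B=\mathbf P_m$ gives

$$
x^2\le|\boldsymbol\epsilon^T\mathbf P_m\boldsymbol\epsilon|_q\le R_m+K+Kx .
$$

Therefore $x\le KR_m^{1/2}$, which proves (A.6).

**Step 3: summing over the models.** By their definitions,

$$
\begin{aligned}
T_m&=(\mathbf P_m\mathbf b_0+\mathbf P_0\mathbf b_m)^T\boldsymbol\epsilon+Q(\mathbf P_0\mathbf P_m)+D(\mathbf P_0\mathbf P_m),\\
S_m&=S_m'+\sum_j(\mathbf P_m)_{jj}(\epsilon_j^2-\widehat\epsilon_j^{\,2}),\qquad\text{where } S_m'=\mathbf b_m^T\boldsymbol\epsilon+Q(\mathbf P_m).
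\end{aligned}
$$

From (A.1), $\|\mathbf b_m\|^2\le R_m$ and $\|\mathbf b_0\|^2\le\xi_p\le R_m$. So (A.5), (A.6) and (C.3′) give

$$
E\max_m\big(|S_m'|^q+|T_m|^q\big)\le K\sum_{m=1}^MR_m^G=o(\xi_p^q).
$$

By Markov's inequality, $T$ and $\max_m|S_m'|$ are $o_p(\xi_p)$.

Finally, $\boldsymbol\epsilon-\widehat{\boldsymbol\epsilon}=\mathbf e_{M^*}$, and $E\|\mathbf e_{M^*}\|^2=R_{M^*}=o(\xi_p^2)$ by (C.3′). Both $E\|\boldsymbol\epsilon\|^2$ and $E\|\mathbf V\|^2$ are $O(p)$ by (C.2) and (C.5). The Cauchy–Schwarz inequality then gives

$$
\max_m|S_m-S_m'|\le\rho\,\|\mathbf e_{M^*}\|\,(\|\boldsymbol\epsilon\|+\|\mathbf V\|)=O(p^{-1/2})\,o_p(\xi_p)\,O_p(p^{1/2})=o_p(\xi_p).
$$

Thus $S=o_p(\xi_p)$, as required. $\square$

### A.2. Proof of Theorem 3.2

Let $z$ be the length of the orthogonal projection of $\boldsymbol\epsilon$ onto the sum of the ranges of the $\mathbf P_m$, and let $t=\rho\|\mathbf V\|^2$. By (C.4), (C.5) and (C.9′), $E(z^2)\le c_1r$ and $E(t)=O(k_{M^*})$. Since $1\le k_{M^*}\le r$, Condition (C.8) gives $z^2+t+1=o_p(\xi_p)$.

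For any $\mathbf w\in\mathcal H_p$, the vector $\mathbf e(\widehat{\mathbf w})-\mathbf e(\mathbf w)$ lies in that sum of ranges. The trace in (A.2) always lies in $[0,t]$. Hence (2.3) implies

$$
L_p(\widehat{\mathbf w})-L_p(\mathbf w)\le2z\{L_p(\widehat{\mathbf w})^{1/2}+L_p(\mathbf w)^{1/2}\}+2t+1 .
$$

Completing the squares,

$$
L_p(\widehat{\mathbf w})^{1/2}\le L_p(\mathbf w)^{1/2}+2z+(2t+1)^{1/2}=L_p(\mathbf w)^{1/2}+o_p(\xi_p^{1/2}).
$$

Moreover, $\|\mathbf P(\mathbf w)\boldsymbol\epsilon\|\le z$, so for large $p$ equation (A.1) gives

$$
L_p(\mathbf w)^{1/2}\ge\|\mathbf b(\mathbf w)\|-z\ge(\xi_p-c_1r)^{1/2}-z=\xi_p^{1/2}\{1-o_p(1)\}.
$$

Neither remainder depends on $\mathbf w$. Taking the infimum over $\mathcal H_p$ in both displays proves (3.1). $\square$

### A.3. Proof of Corollary 4.1

The vector $\bar{\mathbf V}$ satisfies (2.1) with error $\bar{\boldsymbol\epsilon}$ and covariance $\boldsymbol\Omega/n$, which inherits (C.9′). If $\boldsymbol\epsilon$ has independent coordinates, then so does $\bar{\boldsymbol\epsilon}$, and $E(\bar\epsilon_j^{\,4G})\le E(\epsilon_j^{4G})$ by Jensen's inequality. Appendices A.1 and A.2 use no lower bound on the variances, so they apply unchanged to $\bar{\mathbf V}$, whatever the value of $n$. $\square$
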